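\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathbb{E}^{\mathcal{B}}}
\newcommand{\PP}{\mathcal{P}_{2}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Control on Hilbert spaces: the critical dimension four]{CONTROL ON HILBERT SPACES AND SECOND-ORDER FUNCTIONAL DERIVATIVES: THE CRITICAL DIMENSION FOUR}
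\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the value function of a mean field control problem has second derivatives in the measure when the costs are regular only as functionals on a Hilbert space of random variables. The lifted costs have Lipschitz, G\^ateaux differentiable gradients, and the problem is strongly convex in the control. Both noises are additive, and the local one is nondegenerate. The answer depends on the dimension $n$ of the state. For $n\le3$, the Hilbert space Hessian of the value function is, at every measure, the sum of a multiplication operator and an integral operator. At measures whose density is locally bounded away from zero, there is also a second-order functional derivative along compactly supported perturbations. For each $n\ge4$ we construct a running cost for which both conclusions fail. If the interaction occurs only in the terminal cost, both hold in every dimension, and the kernel obeys a bound of heat kernel type which is sharp up to constants.
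\end{abstract}

\maketitle

\section{INTRODUCTION}

The value function $V(m)$ of a mean field control problem depends on a probability measure on $\R^{n}$, and there are two ways to differentiate it. One can add and remove mass, which leads to the functional derivatives $\frac{dV}{d\nu}$ and $\frac{d^{2}V}{d\nu^{2}}$. Or one can follow P.-L.~Lions, write $m$ as the law of a random variable $X$, and differentiate the lift $\wt V(X)$ in a Hilbert space; see \cite{CDLL,CD}. The master equation is written with derivatives of the first kind, while control theory naturally estimates those of the second kind.

Bensoussan, Graber and Yam develop the Hilbert space method in \cite{BGY1}, and add a common noise in \cite{BGY2}. They observe that the two kinds of derivative are not equivalent at second order. Their link between the two is the formula
\begin{equation}
D_{X}^{2}\wt V(X)\,y(X)=D^{2}\frac{dV}{d\nu}(m)(X)\,y(X)+\int_{\R^{n}}k(X,x')\,y(x')\,dm(x'),\label{eq:link}
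\end{equation}
in which $k$ is the mixed gradient of $\frac{d^{2}V}{d\nu^{2}}(m)(x,x')$. They read the kernel $k$ off the Hessian and integrate it twice \cite[Sections 2.3 and 7.4]{BGY2}. For this they assume that the costs have bounded continuous kernels. Yet the control problem is solved using only operator bounds on the Hessians of the costs. This suggests a question. If the costs are regular \emph{only} in the Hilbert space, does $V$ still have a kernel and a second-order functional derivative?

Such costs are not exotic. For a smooth convex $\psi$ equal to $|x|$ outside $[-1,1]$, the robust dispersion $\min_{a}\int\psi(x-a)\,dm(x)$ has a convex lift with a bounded Hessian at every point. At some measures it does not even have a first functional derivative (Proposition \ref{prop:example}).

The results of this kind that we know propagate a pointwise regularity which is assumed of the data. This is so in \cite{CDLL,CD,CCD,GM}, and in \cite{CG} a representation like \eqref{eq:link} is built into the notion of Hessian. The closest results are those of Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ} and of Bansil, M\'esz\'aros and Mou \cite{BMM}. They pass from a $W_{2}$-Lipschitz estimate on the solution to a pointwise bound on its kernel, for data whose kernels are bounded. For uncontrolled McKean--Vlasov equations, Chaudru de Raynal and Frikha \cite{CF} use the noise in the direction opposite to ours, to obtain Lions derivatives from functional derivatives.

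In this paper we answer the question for the strongly convex problem of \cite{BGY2}, with a nondegenerate local noise and a common noise of any intensity. The first functional derivative of $V$ always exists (Theorem \ref{thm:first}). If $n\le3$, then \eqref{eq:link} holds at every measure, with a locally square integrable kernel (Theorem \ref{thm:kernel}). If in addition $m$ has a density locally bounded away from zero, then $V$ has a second-order functional derivative at $m$ (Theorem \ref{thm:second}). By this we mean a Taylor expansion along compactly supported perturbations; we do not claim continuity in $m$. If $n\ge4$, both statements can fail at a smooth positive density (Theorem \ref{thm:counter}). The source of the threshold is that the noise damps the frequency $q$ at the rate $|q|^{2}$. A running cost with bounded Hessian can thus leave eigenvalues of size $|q|^{-2}$, and these are square summable exactly when $n\le3$.

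When the interaction occurs only in the terminal cost, there is no restriction on $n$, and
\[
|k(x,x')|\le\frac{C}{\sqrt{m(B(x,\ell))\,m(B(x',\ell))}},
\]
where $\ell$ is a diffusion length of the local noise (Theorem \ref{thm:terminal}). The volume factors are those of the heat kernel bound of Li and Yau \cite{LY}. For a quadratic Lagrangian and a convex lifted cost, $C$ is an absolute constant divided by the horizon. The dispersion above shows that the volume factors cannot be improved. It also shows that the common noise cannot replace the local one.

Our main estimate is the bilinear inequality \eqref{eq:bilinear} for the change of the optimal feedback. It combines strong convexity with two known tools, the dimension-free Harnack inequality of Wang \cite{W} and an inequality of Peyre \cite{P}. Comparing a smoothed point mass with a smoothed measure in $L^{2}$ is also the idea behind the bounds on smoothed Wasserstein distances in \cite{GGNP}. The counterexample uses Littlewood's theorem on trigonometric series with random signs \cite[Chapter V]{Z}. The longer proofs are collected in the appendices.

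\section{FORMALISM}

\subsection{WASSERSTEIN SPACE}

Let $\PP$ be the set of probability measures on $\R^{n}$ with $M(m):=(\int|x|^{2}dm)^{1/2}<\infty$. It carries the Wasserstein distance $W_{2}$; we also use $W_{1}$ once. We write $L_{m}^{2}$ for the square integrable functions or vector fields, and $B_{R}=B(0,R)$. Matrices carry the operator norm. We say that $m$ has a \emph{locally positive density} if it has a density which is bounded away from zero on every ball.

If a weakly continuous curve in $\PP$ solves $\partial_{r}\mu_{r}+\dv(y_{r}\mu_{r})=0$, then \cite[Theorem 8.3.1]{AGS}
\begin{equation}
W_{2}(\mu_{0},\mu_{\epsilon})\le\int_{0}^{\epsilon}\|y_{r}\|_{L_{\mu_{r}}^{2}}\,dr.\label{eq:BB}
\end{equation}
We use Peyre's inequality \cite[Theorem 1]{P} in the form
\begin{equation}
\Big|\int\phi\,d(m'-m)\Big|\le a\|D\phi\|_{L_{m}^{2}}\ \text{ for all }\phi\in C_{c}^{\infty}\quad\Longrightarrow\quad W_{2}(m,m')\le2a.\label{eq:peyre}
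\end{equation}
Indeed, $m'-m=-\dv(ym)$ with $\|y\|_{L_{m}^{2}}\le a$, so $(1-r)m+rm'$ has a velocity of norm at most $a(1-r)^{-1/2}$.

\subsection{FUNCTIONAL DERIVATIVES}

A function $\frac{dG}{d\nu}(m)(\cdot)$ of at most quadratic growth is a \emph{functional derivative} of $G$ at $m$ if, for every $m'\in\PP$ and $\eta=m'-m$,
\[
G(m+\epsilon\eta)=G(m)+\epsilon\int\frac{dG}{d\nu}(m)\,d\eta+o(\epsilon),\qquad\epsilon\downarrow0.
\]
A locally bounded Borel function $\frac{d^{2}G}{d\nu^{2}}(m)(\cdot,\cdot)$ is a \emph{second-order functional derivative} at $m$ if, whenever $\eta=m'-m$ has compact support,
\begin{equation}
G(m+\epsilon\eta)=G(m)+\epsilon\int\frac{dG}{d\nu}(m)\,d\eta+\frac{\epsilon^{2}}{2}\iint\frac{d^{2}G}{d\nu^{2}}(m)\,d\eta\,d\eta+o(\epsilon^{2}).\label{eq:taylor}
\end{equation}
Note that $\eta$ may contain point masses.

\subsection{HILBERT SPACE}

Let $\HH=L^{2}([0,1];\R^{n})$. The lift of $G$ is $\wt G(X)=G(\LL X)$, where $\LL X$ is the law of $X$. Standard atomless probability spaces are isomorphic, so the properties below do not change if $[0,1]$ is replaced by another such space. In particular one may use the space $\HH_{m}$ of \cite{BGY2}, built on a standard probability space.

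We say that $G$ is $\mathcal{C}^{1,1}$ with constant $c$ if $\wt G$ has a $c$-Lipschitz gradient $D_{X}\wt G$. It \emph{has a Hessian} at $X$ if there is a bounded operator $D_{X}^{2}\wt G(X)$ such that
\[
\epsilon^{-1}\big(D_{X}\wt G(X+\epsilon Y)-D_{X}\wt G(X)\big)\to D_{X}^{2}\wt G(X)Y\quad\text{in }\HH,\ \text{for all }Y\in\HH.
\]
This operator is symmetric, as one sees by restricting $\wt G$ to planes.

We recall the following from \cite[Vol.~I, Proposition 5.36]{CD} and \cite[Section 4]{CSS}. If $G$ is $\mathcal{C}^{1,1}$ with constant $c$, there is a unique continuous map $\partial G$ on $\{(m,x):x\in\supp m\}$ with $D_{X}\wt G(X)=\partial G(\LL X,X)$, and it is $c$-Lipschitz in $x$. Consequently
\begin{equation}
|\partial G(m,x)|\le\|D_{X}\wt G(0)\|+c|x|+2cM(m).\label{eq:lin}
\end{equation}
If $m'$ has full support, an optimal coupling and the triangle inequality give
\begin{equation}
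\|\partial G(m',\cdot)-\partial G(m,\cdot)\|_{L_{m}^{2}}\le2c\,W_{2}(m,m').\label{eq:L2}
\end{equation}
This controls the dependence on the measure only on average in $x$.

\section{CONTROL PROBLEM}\label{sec:control}

\subsection{SETTING}

Let $\Omega=\Omega^{0}\times\Omega^{1}$. Here $\Omega^{0}$ is the Wiener space of the common noise $b$, and $\Omega^{1}$ is the product of $[0,1]$ with the Wiener space of the local noise $w$. Both noises are $n$-dimensional. Integration over $\Omega^{1}$, that is, conditional expectation given $b$, is denoted by $\EB$. The $\sigma$-algebra $\FF_{s}$ is generated by the coordinate in $[0,1]$ and by $w,b$ up to time $s$.

Controls form the Hilbert space of square integrable progressive processes with values in $\R^{n}$. For $X\in\HH$, a matrix $\sigma$ and a real number $\beta$, the state is
\[
X_{s}=X+\int_{0}^{s}v_{r}\,dr+\sigma w_{s}+\beta b_{s},
\]
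and $m_{s}$ is its conditional law given $b$. The cost is
\[
J(X,v)=\E\Big[\int_{0}^{T}\big(l(X_{s},v_{s})+F(m_{s})\big)ds+F_{T}(m_{T})\Big].
\]
A terminal term $\int h\,dm$ can be included in $F_{T}$.

\subsection{ASSUMPTIONS}

The constants below are nonnegative.
\begin{itemize}
\item[(A1)] The function $l$ is $C^{2}$, its second derivatives are bounded by $c_{l}$, and $l(x,v)-\frac{\lambda}{2}|v|^{2}+\frac{c_{l}'}{2}|x|^{2}$ is convex.
\item[(A2)] $F$ and $F_{T}$ are $\mathcal{C}^{1,1}$ with constants $c$ and $c_{T}$. The functions $\wt F+\frac{c'}{2}\|\cdot\|^{2}$ and $\wt F_{T}+\frac{c_{T}'}{2}\|\cdot\|^{2}$ are convex.
\item[(A3)] $\lambda_{0}:=\lambda-Tc_{T}'-(c'+c_{l}')T^{2}/2>0$.
\item[(A4)] The matrix $\sigma$ is invertible.
\end{itemize}
These four assumptions are in force in Sections \ref{sec:control}--\ref{sec:second}. Condition (A3) is the convexity condition of \cite{BGY2}, with the semiconvexity constants defined on the lifts. We sometimes add:
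\begin{itemize}
\item[(A5)] $F$ and $F_{T}$ have a Hessian at every point of $\HH$.
\end{itemize}
No functional derivative of $F$ or $F_{T}$ is assumed. When $F=0$ we take $c=c'=0$.

The letters $C$ and $L$ denote constants which depend only on $T,\lambda_{0},c_{l},c,c_{T}$. They do not depend on $n$, $\sigma$ or $\beta$. Constants $C'$ may depend on all the data, but not on the initial condition. To treat the two costs together, we set $F_{s}=F$ and $c_{s}=c$ for $s<T$, and use the measures
\[
\tau(ds)=ds+\delta_{T}(ds),\qquad\pi(ds)=c_{s}\,\tau(ds)\qquad\text{on }(0,T].
\]

\subsection{VALUE FUNCTION}

The functional $J$ has a $C$-Lipschitz gradient, given by
\begin{equation}
\begin{gathered}
D_{v}J(X,v)_{s}=l_{v}(X_{s},v_{s})+Z_{s},\qquad D_{X}J(X,v)=Z_{0},\\
Z_{s}=\E\Big[\int_{s}^{T}l_{x}(X_{r},v_{r})\,dr+\int_{(s,T]}\partial F_{r}(m_{r},X_{r})\,\tau(dr)\,\Big|\,\FF_{s}\Big].
\end{gathered}\label{eq:grad}
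\end{equation}
The next statement is the Hilbert space part of the theory in \cite{BGY1,BGY2}. We reprove it in Appendix \ref{app:control}, since our hypotheses are different.

\begin{proposition}\label{prop:hilbert}
For each $X$ there is a unique optimal control $u$. It is $C$-Lipschitz in $X$, and every control $v$ satisfies
\begin{equation}
\|v-u\|\le\lambda_{0}^{-1}\|D_{v}J(X,v)\|.\label{eq:residual}
\end{equation}
The minimum $V(m)$ depends only on $m=\LL X$. The function $V$ is $\mathcal{C}^{1,1}$ with constant $C$, and $D_{X}\wt V(X)=Z_{0}$. Under (A5), $V$ has a Hessian at every $X$, and
\begin{equation}
\langle D_{X}^{2}\wt V(X)Y,Y\rangle=\min_{v}\,\langle D^{2}J(X,u)(Y,v),(Y,v)\rangle.\label{eq:LQ}
\end{equation}
\end{proposition}

We write $V(m,t)$ for the value of the problem on $[t,T]$. All results are stated at $t=0$. They apply at any $t<T$ after replacing $T$ by $T-t$.

\begin{remark}
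Even without (A5), $V$ has a Hessian on a dense subset of $\HH$, because Lipschitz maps between separable Hilbert spaces are G\^ateaux differentiable on a dense set \cite[Theorem 6.42]{BL}. The results of Section \ref{sec:second} apply at any such point.
\end{remark}

\subsection{OPTIMAL FEEDBACK}

From now on $X_{s}$ and $m_{s}$ refer to the optimal control. Let $H(x,p)=\inf_{v}(l(x,v)+p\cdot v)$. The minimizer is $H_{p}$, we have $H_{x}=l_{x}(x,H_{p})$, and both maps are $C$-Lipschitz. For $0<s<T$ define the random fields
\begin{gather*}
p_{s}(x)=\partial V(m_{s},x,s),\qquad f_{s}(x)=\partial F_{s}(m_{s},x),\\
A_{s}(x)=H_{p}(x,p_{s}(x)),\qquad g_{s}(x)=H_{x}(x,p_{s}(x))+f_{s}(x),
\end{gather*}
and let $g_{T}=f_{T}=\partial F_{T}(m_{T},\cdot)$. They are random only through $b$.

\begin{proposition}\label{prop:feedback}
Almost surely, $m_{s}$ has full support for all $s>0$. The fields above are therefore defined on $\R^{n}$. They are $L$-Lipschitz, and $u_{s}=A_{s}(X_{s})$. Let $X^{s,x}$ solve
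\[
X_{r}^{s,x}=x+\int_{s}^{r}A_{t}(X_{t}^{s,x})\,dt+\sigma(w_{r}-w_{s})+\beta(b_{r}-b_{s}),
\]
write $X^{x}=X^{0,x}$, and set
\begin{equation}
p_{0}(x)=p(m,x):=\E\int_{(0,T]}g_{r}(X_{r}^{x})\,\tau(dr).\label{eq:defp}
\end{equation}
Then $p(m,\cdot)$ is a $C$-Lipschitz extension of $\partial V(m,\cdot)$ to $\R^{n}$. For $0\le s<T$ and $\xi\in L^{2}(\FF_{s})$,
\begin{equation}
p_{s}(\xi)=\E\Big[\int_{(s,T]}g_{r}(X_{r}^{s,\xi})\,\tau(dr)\,\Big|\,\FF_{s}\Big].\label{eq:rep}
\end{equation}
Finally, with $\Xi=1+\sup_{s}M(m_{s})+\sup_{s}|b_{s}|$,
\begin{equation}
|p_{s}(x)|+|f_{s}(x)|+|A_{s}(x)|\le C'(\Xi+|x|),\qquad\E\,\Xi^{2}\le C'(1+M(m)^{2}).\label{eq:growth}
\end{equation}
\end{proposition}

This is also proved in Appendix \ref{app:control}.

\section{EFFECT OF THE LOCAL NOISE}\label{sec:noise}

\subsection{HARNACK INEQUALITY}

Set $P_{s}\phi(x)=\EB\phi(X_{s}^{x})$, so that $\int P_{s}\phi\,dm=\int\phi\,dm_{s}$. The mass of $m$ near $x$, at the scale of the noise, is measured by
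\begin{equation}
\theta_{s}(m,x)=\int_{\R^{n}}e^{-\kappa|x-z|^{2}/s}\,dm(z),\qquad\kappa=|\sigma^{-1}|^{2}(1+LT)^{2}.\label{eq:theta}
\end{equation}

\begin{lemma}\label{lem:harnack}
For almost every path of $b$, all $s\in(0,T]$, $x\in\R^{n}$ and Borel $\phi\ge0$,
\[
P_{s}\phi(x)\le\theta_{s}(m,x)^{-1/2}\|\phi\|_{L_{m_{s}}^{2}},\qquad\|P_{s}\phi\|_{L_{m}^{2}}\le\|\phi\|_{L_{m_{s}}^{2}}.
\]
\end{lemma}

\begin{proof}
The second inequality is Jensen's. The first follows from Wang's inequality \cite{W}, which we derive by coupling and change of measure as in \cite{ATW}. Fix the path of $b$ and a point $z$. The process $Y_{r}=X_{r}^{z}+(1-r/s)(x-z)$ starts at $x$ and equals $X_{s}^{z}$ at time $s$. It solves the equation of $X^{x}$ with $w$ replaced by $w+\int_{0}^{\cdot}\alpha_{r}dr$, where
\[
\alpha_{r}=\sigma^{-1}\big(A_{r}(X_{r}^{z})-A_{r}(Y_{r})-(x-z)/s\big),\qquad\int_{0}^{s}|\alpha_{r}|^{2}dr\le\kappa|x-z|^{2}/s.
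\]
Thus $P_{s}\phi(x)=\EB[\mathcal{E}\phi(X_{s}^{z})]$ for a Girsanov density with $\EB\mathcal{E}^{2}\le e^{\kappa|x-z|^{2}/s}$. By the Cauchy--Schwarz inequality, $e^{-\kappa|x-z|^{2}/s}(P_{s}\phi(x))^{2}\le P_{s}(\phi^{2})(z)$. Integrate against $dm(z)$.
\end{proof}

\subsection{DEPENDENCE ON THE INITIAL MEASURE}

For a finite positive measure $\mu$, define
\[
N_{s}(\mu)=\sup\Big\{\int P_{s}\phi\,d\mu:\ \phi\ge0,\ \|\phi\|_{L_{m_{s}}^{2}}\le1\Big\},\qquad[\mu]_{m}^{2}=\E\int N_{s}(\mu)^{2}\,\pi(ds).
\]
Both $N_{s}$ and $[\,\cdot\,]_{m}$ are positively homogeneous and satisfy Minkowski's inequality for sums and integrals of measures. Lemma \ref{lem:harnack} gives
\begin{equation}
N_{s}(\mu)\le\int\theta_{s}(m,x)^{-1/2}d\mu(x),\qquad N_{s}(hm)\le\|h\|_{L_{m}^{2}}.\label{eq:N}
\end{equation}
We also introduce two weights, which may be infinite:
\[
\Lambda(m,x)=\int\frac{\pi(ds)}{\theta_{s}(m,x)^{1/2}},\qquad\Theta(m,x)=\Big(\int\frac{\pi(ds)}{\theta_{s}(m,x)}\Big)^{1/2}.
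\]
By \eqref{eq:N}, $[\mu]_{m}\le\int\Theta(m,x)\,d\mu(x)$.

We say that $\mu$ \emph{carries} a signed measure $\eta$ if $|\int\phi\,d\eta|\le\int|D\phi|\,d\mu$ for all $\phi\in C_{b}^{1}$. For instance, $\LL X'-\LL X$ is carried by
\begin{equation}
\mu=\E\Big[|X'-X|\int_{0}^{1}\delta_{X+r(X'-X)}\,dr\Big].\label{eq:segments}
\end{equation}

\begin{proposition}\label{prop:main}
The map $p$ is continuous on $\PP\times\R^{n}$. For all $m,m'\in\PP$ and $x\in\R^{n}$,
\begin{equation}
|p(m',x)-p(m,x)|\le C\,\Lambda(m,x)\,W_{2}(m,m').\label{eq:pointwise}
\end{equation}
If $\mu$ carries $m'-m$ and $\mu'$ is any finite positive measure, then
\begin{equation}
\int|p(m',x)-p(m,x)|\,d\mu'(x)\le C\,[\mu']_{m}\,[\mu]_{m}.\label{eq:bilinear}
\end{equation}
\end{proposition}

Appendix \ref{app:noise} contains the proof.

\section{FUNCTIONAL DERIVATIVE OF THE VALUE FUNCTION}\label{sec:first}

\begin{theorem}\label{thm:first}
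Assume (A1)--(A4), with $n$ arbitrary. Then $V$ has at every $m\in\PP$ the functional derivative
\[
\frac{dV}{d\nu}(m)(x)=U(m,x):=\int_{0}^{1}p(m,rx)\cdot x\,dr.
\]
It is $C^{2}$ in $x$, with $DU=p$ and $|D^{2}U|\le C$. The functions $U$, $DU$ and $D^{2}U$ are continuous on $\PP\times\R^{n}$.
\end{theorem}

We prove this in Appendix \ref{app:noise}. Since $U$ is continuous, with quadratic growth locally uniformly in $m$, we have for $\eta=m'-m$ and $0\le\epsilon\le1$
\begin{equation}
V(m+\epsilon\eta)-V(m)=\int_{0}^{\epsilon}\!\!\int U(m+r\eta,x)\,d\eta(x)\,dr.\label{eq:FTC}
\end{equation}

\section{SECOND-ORDER DIFFERENTIABILITY}\label{sec:second}

\subsection{EXISTENCE OF THE KERNEL}

A \emph{kernel} of an operator $K$ on $L_{m}^{2}$ is a measurable matrix function $k$ such that $k(x,\cdot)$ is $m$-integrable for $m$-a.e.\ $x$, and $Ky(x)=\int k(x,x')y(x')\,dm(x')$ a.e.\ for each bounded $y$.

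\begin{theorem}\label{thm:kernel}
Assume (A1)--(A4). Suppose that $V$ has a Hessian at $X$, as it always does under (A5), and let $m=\LL X$. There is a bounded symmetric operator $K$ on $L_{m}^{2}$ such that
\begin{equation}
D_{X}^{2}\wt V(X)Y=D^{2}U(m,X)Y+(Ky)(X),\qquad\text{where }y(X)=\E[Y|X].\label{eq:split}
\end{equation}
\begin{itemize}
\item[(i)] If $\Lambda(m,\cdot)$ is finite $m$-a.e., then $K$ has a kernel, and for $m$-a.e.\ $x$,
\[
\int|k(x,x')|^{2}dm(x')\le nC\,\Lambda(m,x)^{2}.
\]
\item[(ii)] If $n\le3$, then $\int_{B_{R}}\Lambda(m,x)^{2}dm(x)<\infty$ for every $R$. So $K$ has a kernel whatever the measure $m$, and $K$ is Hilbert--Schmidt when $m$ has compact support.
\item[(iii)] If $\Theta(m,\cdot)\le\bar\Theta$ for a finite continuous function $\bar\Theta$, then $K$ has a kernel with $|k(x,x')|\le C\bar\Theta(x)\bar\Theta(x')$ a.e. In particular, $k$ is locally bounded if $n=1$ and $m$ has a locally positive density.
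\end{itemize}
\end{theorem}

\begin{proof}
Let $m^{\epsilon}=\LL(X+\epsilon Y)$. By Theorem \ref{thm:first} and dominated convergence,
\[
\epsilon^{-1}\big(p(m^{\epsilon},X+\epsilon Y)-p(m^{\epsilon},X)\big)\to D^{2}U(m,X)Y\quad\text{in }\HH.
\]
Hence $\epsilon^{-1}(p(m^{\epsilon},X)-p(m,X))$ converges to $(D_{X}^{2}\wt V(X)-D^{2}U(m,X))Y$. The operator in parentheses is symmetric, and its range consists of functions of $X$. It therefore vanishes on their orthogonal complement. This proves \eqref{eq:split}, with
\begin{equation}
Ky=\lim_{\epsilon\downarrow0}\epsilon^{-1}\big(p(m^{\epsilon},\cdot)-p(m,\cdot)\big)\ \text{ in }L_{m}^{2},\qquad m^{\epsilon}=\LL(X+\epsilon y(X)).\label{eq:K}
\end{equation}

(i) By \eqref{eq:pointwise} and \eqref{eq:K}, each $y$ satisfies $|Ky(x)|\le C\Lambda(m,x)\|y\|$ for a.e.\ $x$. This is Korotkov's criterion for a Carleman operator \cite[\S17]{HS}, and we recall the argument. Apply the bound to all finite rational combinations of an orthonormal basis $(e_{i})$ of $L_{m}^{2}$. This gives $\sum_{i}|Ke_{i}(x)|^{2}\le nC^{2}\Lambda(m,x)^{2}$ a.e. The series $\sum_{i}Ke_{i}(x)\otimes e_{i}(x')$ then converges in $L^{2}$ on each set $\{\Lambda\le N\}\times\R^{n}$, and its sum is the kernel.

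(ii) Cover $B_{R}$ by at most $C_{R}s^{-n/2}$ disjoint cubes of diameter $\sqrt{s}$, where $C_{R}$ depends on $R$ and the data. On such a cube $Q$ we have $\theta_{s}\ge e^{-\kappa}m(Q)$. Hence $\int_{B_{R}}\theta_{s}^{-1}dm\le e^{\kappa}C_{R}s^{-n/2}$. By Minkowski's inequality,
\[
\Big(\int_{B_{R}}\Lambda^{2}dm\Big)^{1/2}\le(e^{\kappa}C_{R})^{1/2}\int s^{-n/4}\,\pi(ds),
\]
which is finite for $n\le3$.

(iii) Since $\Lambda\le C\Theta$, part (i) applies. Let $y$ be bounded with compact support. Use \eqref{eq:bilinear} with $\mu'=\delta_{x}$ and with the measure \eqref{eq:segments} for $X'=X+\epsilon y(X)$. Letting $\epsilon\to0$ gives
\[
|Ky(x)|\le C\bar\Theta(x)\int\bar\Theta|y|\,dm\quad\text{for a.e. }x.
\]
Now let $y$ run through a countable family which is dense in $L^{2}(B_{R},m)$ for each integer $R$. The bound on $k$ follows. If $n=1$ and the density is locally positive, then $\theta_{s}\ge a_{R}\sqrt{s}$ on $B_{R}$ for some $a_{R}>0$. So $\Theta$ is locally bounded and has a continuous majorant.
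\end{proof}

\subsection{THE CASE $F=0$}

\begin{theorem}\label{thm:terminal}
Assume (A1)--(A4) and $F=0$, with $n$ arbitrary. Wherever $V$ has a Hessian, $K$ has a kernel, and
\begin{equation}
|k(x,x')|\le\frac{C}{\sqrt{\theta_{T}(m,x)\,\theta_{T}(m,x')}}\qquad m\otimes m\text{-a.e.}\label{eq:LY}
\end{equation}
If moreover $l=|v|^{2}/2$ and $\wt F_{T}$ is convex, then \eqref{eq:LY} holds with $C=C_{0}/T$ and with $\kappa=C_{0}|\sigma^{-1}|^{2}$ in \eqref{eq:theta}. Here $C_{0}$ is an absolute constant, so the bound is independent of $F_{T}$, $n$ and $\beta$.
\end{theorem}

\begin{proof}
Now $\Theta^{2}=c_{T}/\theta_{T}$ is continuous, so \eqref{eq:LY} follows from Theorem \ref{thm:kernel}(iii).

In the convex case, $G=V(\cdot,T/2)$ has a convex lift. On $[T/2,T]$, changing $(X,v)$ into $(X\pm Y,v\mp2Y/T)$ does not change the final state. Hence
\[
\wt G(X+Y)+\wt G(X-Y)-2\wt G(X)\le\tfrac{2}{T}\|Y\|^{2},
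\]
and $G$ is $\mathcal{C}^{1,1}$ with constant $2/T$. By the optimality principle (Appendix \ref{app:control}), $V$ is the value of the problem on $[0,T/2]$ with terminal cost $G$. After rescaling time, $\frac{T}{2}V$ is the value of a problem with horizon $1$, noise matrix $\sigma\sqrt{T/2}$, and $\lambda_{0}=c_{l}=c_{T}=1$. For that problem $C$ and $L$ are absolute constants.
\end{proof}

The bound in the introduction follows because $\theta_{T}(m,x)\ge e^{-1}m(B(x,\ell))$ for $\ell=\sqrt{T/\kappa}$. There is also a version which needs no Hessian. If $F=0$, $x\in B_{R}$, and $m,m'$ are supported in $B_{R}$, then \eqref{eq:segments} and \eqref{eq:bilinear} give
\[
|DU(m',x)-DU(m,x)|\le Ce^{4\kappa R^{2}/T}\,W_{1}(m,m').
\]

\subsection{SECOND-ORDER FUNCTIONAL DERIVATIVE}

Smooth perturbations can be handled in every dimension. Recall that a function $\eta\in C_{c}^{\infty}$ with integral zero can be written $\eta=-\dv j$ with $j\in C_{c}^{\infty}$.

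\begin{lemma}\label{lem:smooth}
Suppose that $m=\LL X$ has a locally positive density $\rho$ and that $V$ has a Hessian at $X$. Let $j\in C_{c}^{\infty}(\R^{n};\R^{n})$, $\eta=-\dv j$ and $y=j/\rho$. Then $\epsilon^{-1}(p(m+\epsilon\eta,\cdot)-p(m,\cdot))\to Ky$ in $L_{m}^{2}$, and
\begin{equation}
V(m+\epsilon\eta)=V(m)+\epsilon\int U(m,\cdot)\,d\eta+\frac{\epsilon^{2}}{2}\langle Ky,y\rangle+o(\epsilon^{2}).\label{eq:smooth}
\end{equation}
\end{lemma}

The dimension matters when we pass to arbitrary $\eta$.

\begin{theorem}\label{thm:second}
Assume (A1)--(A4), and either $n\le3$ or $F=0$. Suppose that $m=\LL X$ has a locally positive density and that $V$ has a Hessian at $X$. Then $V$ has a second-order functional derivative at $m$, in the sense of \eqref{eq:taylor}. It can be chosen symmetric and locally H\"older continuous of exponent $1/2$ on $\R^{n}\times\R^{n}$. Its mixed gradient, in the sense of distributions, is the kernel $k$.
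\end{theorem}

Both statements are proved in Appendix \ref{app:second}.

\section{SHARPNESS}\label{sec:sharp}

\subsection{THE DIMENSION}

Let $m^{*}$ be the convolution of the uniform law on $[0,2\pi]^{n}$ with the standard Gaussian. It has a smooth positive density.

\begin{theorem}\label{thm:counter}
Let $T=1$, $l=|v|^{2}/2$, $\sigma=I$, $F_{T}=0$ and $n\ge2$. There is a bounded running cost $F\ge0$ for which (A1)--(A5) hold, the Hessian $D_{X}^{2}\wt F$ is strongly continuous, and the following is true at $m^{*}$ for every $\beta$.
\begin{itemize}
\item[(i)] If $n\ge4$, then $K$ has no kernel and $V$ has no second-order functional derivative.
\item[(ii)] If $n=2$ or $3$, then the kernel of $K$ is not locally essentially bounded.
\end{itemize}
\end{theorem}

Thus, at a locally positive density, the kernel is locally bounded for $n=1$. For $n=2,3$ it is locally square integrable and may be unbounded. For $n\ge4$ it may not exist.

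\subsection{THE POINTWISE BOUND AND THE LOCAL NOISE}

\begin{proposition}\label{prop:example}
Let $n=T=1$, $l=v^{2}/2$, $F=0$, and let $\beta$ be arbitrary. Let $\psi$ be smooth, even and convex, with $\psi(x)=|x|$ for $|x|\ge1$, and set
\[
F_{T}(m)=\min_{a\in\R}\int\psi(x-a)\,dm(x).
\]
Then $\wt F_{T}$ is convex, and (A1)--(A3) and (A5) hold.
\begin{itemize}
\item[(i)] $F_{T}$ has no functional derivative at $\frac{1}{2}(\delta_{-3}+\delta_{3})$. If $\sigma=0$, neither has $V$.
\item[(ii)] If $\sigma=1$, there is $c_{0}>0$ such that, for every symmetric $m\in\PP$ with an atom at $0$,
\[
|k(0,0)|\ge c_{0}\Big(\int e^{-z^{2}/3}\,dm(z)\Big)^{-1}.
\]
\end{itemize}
\end{proposition}

By (i), assumption (A4) cannot be dropped, however strong the common noise. By (ii), the bound \eqref{eq:LY} is attained on the diagonal, up to the values of $C$ and $\kappa$. In particular, an operator bound on the Hessian which is uniform in $m$ does not imply a uniform bound on the kernel. The proofs for this section are in Appendix \ref{app:sharp}.

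\appendix

\section{PROOFS FROM SECTION \ref{sec:control}}\label{app:control}

\subsection{PROOF OF PROPOSITION \ref{prop:hilbert}}

Since $\|\int_{0}^{s}v_{r}dr\|^{2}\le s\|v\|^{2}$, assumptions (A1)--(A3) make $J(X,\cdot)$ strongly convex with constant $\lambda_{0}$. This gives existence, uniqueness and \eqref{eq:residual}. Applying \eqref{eq:residual} to the optimal control $u'$ of another initial condition $X'$ gives $\|u'-u\|\le C\|X'-X\|$. Since $D_{v}J(X,u)=0$,
\[
J(X',u')-J(X,u)=\langle D_{X}J(X,u),X'-X\rangle+O(\|X'-X\|^{2}).
\]
So the minimum has the $C$-Lipschitz gradient $Z_{0}$.

Consider the closed subspace of controls adapted to the filtration of $(X,w,b)$. By \eqref{eq:grad}, $D_{v}J(X,\cdot)$ maps this subspace into itself. The minimizer over the subspace is therefore $u$. The restricted problem depends only on $\LL X$. Hence so do the minimum and the flow $(m_{s})$, viewed as a function of $b$.

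Under (A5), the gradient of $J$ is G\^ateaux differentiable, by dominated convergence. Write $J_{XX},J_{Xv},J_{vX},J_{vv}$ for the blocks of its derivative at $(X,u)$, so that $J_{vv}\ge\lambda_{0}$. For $\dot u=-J_{vv}^{-1}J_{vX}Y$ we have $D_{v}J(X+\epsilon Y,u+\epsilon\dot u)=o(\epsilon)$. By \eqref{eq:residual}, the optimal control for $X+\epsilon Y$ is $u+\epsilon\dot u+o(\epsilon)$. Thus $V$ has the Hessian $J_{XX}-J_{Xv}J_{vv}^{-1}J_{vX}$, which is \eqref{eq:LQ}. \qed

\subsection{PROOF OF PROPOSITION \ref{prop:feedback}}

\emph{Optimality principle.} Fix $0<s<T$ and freeze $b$ on $[0,s]$. Then $X_{s}$ is a random variable of law $m_{s}$ on a standard atomless space, independent of the later increments of $w$ and $b$. By Fubini's theorem and \eqref{eq:grad}, for almost every frozen path the restriction of $u$ to $[s,T]$ satisfies the first-order condition of the problem started from $X_{s}$. It is therefore optimal for that problem, and Proposition \ref{prop:hilbert} gives
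\begin{equation}
Z_{s}=p_{s}(X_{s})\quad\text{a.s.}\label{eq:flow}
\end{equation}
In turn, \eqref{eq:flow} shows that the restriction of $u$ to $[0,s]$ satisfies the first-order condition for the terminal cost $V(\cdot,s)$, and its cost for that problem is $V(m)$. When that problem is convex, as in Theorem \ref{thm:terminal}, its value is therefore $V(m)$.

By \eqref{eq:flow}, for $x\in\supp m_{s}$ the value $p_{s}(x)$ is the limit of $\EB[Z_{s}\mathbf{1}_{|X_{s}-x|<\delta}]/m_{s}(B(x,\delta))$ as $\delta\to0$. So $p_{s}(x)$ has a jointly measurable version. The first-order condition now reads $u_{s}=A_{s}(X_{s})$.

\emph{Bounds.} The constant of Proposition \ref{prop:hilbert} can be taken uniform in the initial time, which gives $L$. By \eqref{eq:residual} with $v=0$, we have $\|u\|\le C'(1+M(m))$, and $\|D_{X}\wt V(0,s)\|\le C'$ for all $s$. Together with \eqref{eq:lin} and the state equation, this gives \eqref{eq:growth} for $x\in\supp m_{s}$.

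\emph{Support.} Fix a path of $b$. By \eqref{eq:growth} and Gronwall's lemma,
\[
|u_{s}|\le C'\big(\Xi+|X|+\max_{r\le s}|w_{r}|\big).
\]
A drift of linear growth in the Brownian path has a true martingale as its stochastic exponential (Bene\v{s}'s criterion, \cite[Corollary 3.5.16]{KS}). We apply this to $-\sigma^{-1}u$, conditionally on $\FF_{0}$. By Girsanov's theorem, $m_{s}$ is equivalent to the conditional law of $X+\sigma w_{s}+\beta b_{s}$, which has full support.

\emph{Representation.} The equation for $X^{s,x}$ is solved path by path, and
\begin{equation}
|X_{r}^{s,x}-X_{r}^{s,z}|\le e^{LT}|x-z|.\label{eq:lipflow}
\end{equation}
Let $q_{s}(x)$ be the right-hand side of \eqref{eq:rep} for $\xi=x$. It is $C$-Lipschitz in $x$. The integrand depends only on $b$ and on the increments of $w$ after $s$. Hence $q_{s}$ depends only on $b$ up to time $s$, and the right-hand side of \eqref{eq:rep} equals $q_{s}(\xi)$ in general. Taking $\xi=X_{s}$ gives $q_{s}(X_{s})=Z_{s}$. For $s>0$, \eqref{eq:flow} and the full support of $m_{s}$ imply $q_{s}=p_{s}$ on $\R^{n}$. For $s=0$ we obtain $p(m,X)=Z_{0}=\partial V(m,X)$. \qed

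\section{PROOFS FROM SECTIONS \ref{sec:noise} AND \ref{sec:first}}\label{app:noise}

\subsection{PROOF OF PROPOSITION \ref{prop:main}}

Primes denote the objects attached to $m'$. We put $\delta p_{s}=p_{s}'-p_{s}$ and $\delta f_{s}=f_{s}'-f_{s}$.

\emph{Step 1: comparison along one trajectory.} We claim that
\begin{equation}
|\delta p_{0}(x)|\le C\,\E\int P_{s}|\delta f_{s}|(x)\,\tau(ds).\label{eq:step1}
\end{equation}
The function $e(s)=\E|\delta p_{s}(X_{s}^{x})|$ is bounded on $[0,T)$, by \eqref{eq:growth}. Fix $s$, and let $Y$ start from $X_{s}^{x}$ at time $s$ and follow the drift $A'$. Gronwall's lemma gives
\[
|Y_{r}-X_{r}^{x}|\le C\int_{s}^{r}|\delta p_{t}(X_{t}^{x})|\,dt.
\]
By \eqref{eq:rep}, $\delta p_{s}(X_{s}^{x})$ is the conditional expectation of $\int_{(s,T]}(g_{r}'(Y_{r})-g_{r}(X_{r}^{x}))\,\tau(dr)$. Moreover
\[
|g_{r}'(Y_{r})-g_{r}(X_{r}^{x})|\le L|Y_{r}-X_{r}^{x}|+C\,\mathbf{1}_{r<T}|\delta p_{r}(X_{r}^{x})|+|\delta f_{r}(X_{r}^{x})|.
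\]
Thus $e(s)\le C\int_{s}^{T}e(r)\,dr+\E\int P_{r}|\delta f_{r}|(x)\,\tau(dr)$, and Gronwall's lemma gives \eqref{eq:step1}.

\emph{Step 2: the first estimate.} By \eqref{eq:L2},
\begin{equation}
\|\delta f_{s}\|_{L_{m_{s}}^{2}}\le2c_{s}W_{2}(m_{s},m_{s}').\label{eq:df}
\end{equation}
Proposition \ref{prop:hilbert}, applied to an optimal coupling, gives $\E W_{2}^{2}(m_{s},m_{s}')\le CW_{2}^{2}(m,m')$. With Lemma \ref{lem:harnack} we get
\[
\E P_{s}|\delta f_{s}|(x)\le Cc_{s}\,\theta_{s}(m,x)^{-1/2}\,W_{2}(m,m'),
\]
and \eqref{eq:pointwise} follows. As $m'\to m$, the left-hand side tends to zero for each $s$, and it is bounded uniformly in $s$ by \eqref{eq:growth}. So $p(\cdot,x)$ is continuous at $m$, even if $\Lambda(m,x)=\infty$. Since $p$ is uniformly Lipschitz in $x$, it is jointly continuous.

\emph{Step 3: transporting $m'$ with the feedback of $m$.} Let $X'\in\HH$ have law $m'$. Set $\hat X_{s}=X_{s}^{0,X'}$, which follows the unprimed drift $A$. It is the state for the control $\hat u_{s}=A_{s}(\hat X_{s})$. Let $\hat m_{s}$ be its conditional law.

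Let $\phi\in C_{c}^{\infty}$. By \eqref{eq:lipflow}, $P_{s}\phi$ is Lipschitz and $|DP_{s}\phi|\le e^{LT}P_{s}|D\phi|$ a.e. The right-hand side is bounded and continuous. So we may mollify $P_{s}\phi$, use that $\mu$ carries $m'-m$, and pass to the limit:
\[
\Big|\int\phi\,d(\hat m_{s}-m_{s})\Big|=\Big|\int P_{s}\phi\,d(m'-m)\Big|\le e^{LT}\int P_{s}|D\phi|\,d\mu\le e^{LT}N_{s}(\mu)\|D\phi\|_{L_{m_{s}}^{2}}.
\]
By \eqref{eq:peyre},
\begin{equation}
W_{2}(m_{s},\hat m_{s})\le2e^{LT}N_{s}(\mu).\label{eq:hat}
\end{equation}

\emph{Step 4: this control is almost optimal for $m'$.} We have $l_{v}(\hat X_{s},\hat u_{s})=-p_{s}(\hat X_{s})$. Inserting \eqref{eq:rep} in \eqref{eq:grad}, the terms in $l_{x}$ cancel:
\[
D_{v}J(X',\hat u)_{s}=\E\Big[\int_{(s,T]}\big(\partial F_{r}(\hat m_{r},\hat X_{r})-\partial F_{r}(m_{r},\hat X_{r})\big)\tau(dr)\,\Big|\,\FF_{s}\Big].
\]
By \eqref{eq:L2} and \eqref{eq:hat}, this has norm at most $C[\mu]_{m}$. Then \eqref{eq:residual} gives $\sup_{s}\E|X_{s}'-\hat X_{s}|^{2}\le C[\mu]_{m}^{2}$. Using \eqref{eq:hat} again,
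\begin{equation}
\E\int W_{2}^{2}(m_{s},m_{s}')\,\pi(ds)\le C[\mu]_{m}^{2}.\label{eq:energy}
\end{equation}
Finally, integrate \eqref{eq:step1} against $\mu'$ and use \eqref{eq:df}:
\[
\int|\delta p_{0}|\,d\mu'\le C\,\E\int N_{s}(\mu')\,W_{2}(m_{s},m_{s}')\,\pi(ds).
\]
The Cauchy--Schwarz inequality and \eqref{eq:energy} give \eqref{eq:bilinear}. \qed

\subsection{PROOF OF THEOREM \ref{thm:first}}

\emph{The functional derivative.} Let $X,X'$ have laws $m,m'$, and take an event of probability $\epsilon$ independent of them. On this event move $X$ to $X'$ along a polygonal path with fixed intermediate vertices. Elsewhere leave $X$ unchanged. The final law is $m+\epsilon(m'-m)$, and all the intermediate laws are within $O(\sqrt{\epsilon})$ of $m$. Integrate $D_{X}\wt V$ along this path in $\HH$. Since $p$ is continuous and uniformly Lipschitz in $x$, dominated convergence gives
\[
\lim_{\epsilon\downarrow0}\frac{V(m+\epsilon(m'-m))-V(m)}{\epsilon}=\E\int_{\text{path}}p(m,z)\cdot dz.
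\]
For the path $X\to0\to X'$ the limit is $\int U(m,\cdot)\,d(m'-m)$. Now take $m'=\delta_{x}$ and compare with the path $X\to0\to\bar x\to x$. We find that $U(m,x)-U(m,\bar x)$ is the integral of $p(m,\cdot)$ along $[\bar x,x]$. Hence $DU=p$.

\emph{The second derivative in $x$.} We show that the functions $p(m,\cdot)$ with $M(m)\le R$ are bounded in $C^{1,1/2}(B_{R})$. The continuity of $D^{2}U$ then follows from that of $p$ and the Arzel\`a--Ascoli theorem. Here $C_{R}$ depends on $R$ and the data, and $|\cdot|_{1/2}$ is the H\"older seminorm on $B_{R}$.

Fix a path of $b$, a time $s>0$ and an $L$-Lipschitz scalar function $g$. Set $\phi_{r}(x)=\EB g(X_{s}^{r,x})$ and $P_{r}^{0}\phi(x)=\EB\phi(x+\sigma w_{r}+\beta b_{r})$. First mollify $A$ and $g$ in $x$. The backward Kolmogorov equation for $\phi_{r}(\cdot+\beta b_{r})$ gives Duhamel's formula
\[
P_{s}g=P_{s}^{0}g+\int_{0}^{s}P_{r}^{0}(A_{r}\cdot D\phi_{r})\,dr.
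\]
By \eqref{eq:growth} and \eqref{eq:lipflow}, $|A_{r}\cdot D\phi_{r}|(x)\le C'(\Xi+|x|)$. Differentiating the Gaussian density, we bound the first two derivatives of the integrand on $B_{R}$ by $C_{R}\Xi r^{-1/2}$ and $C_{R}\Xi r^{-1}$. Its gradient therefore has seminorm at most $C_{R}\Xi r^{-3/4}$. In the same way $|DP_{s}^{0}g|_{1/2}\le C_{R}s^{-1/4}$. Thus
\[
|DP_{s}g|_{1/2}\le C_{R}(s^{-1/4}+\Xi),
\]
and this bound persists when the mollification is removed. Apply it to the components of $g_{s}$ in \eqref{eq:defp}, and integrate in $s$ and $b$. \qed

\section{PROOFS FROM SECTION \ref{sec:second}}\label{app:second}

\subsection{PROOF OF LEMMA \ref{lem:smooth}}

For small $r$, $\mu_{r}=m+r\eta$ is a probability measure with $\mu_{r}\ge m/2$. It solves the continuity equation with velocity $y_{r}=j/(\rho+r\eta)$, and $y_{r}\to y$ uniformly as $r\to0$.

Let $z\in C_{c}^{\infty}(\R^{n};\R^{n})$ and let $\Phi_{r}$ be its flow. The image of $\mu_{r}$ under $\Phi_{r}^{-1}$ has velocity $(D\Phi_{r}^{-1}(y_{r}-z))\circ\Phi_{r}$. The maps $\Phi_{r}^{\pm1}$ have Lipschitz constants $1+O(r)$, so \eqref{eq:BB} gives
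\[
W_{2}\big(\mu_{\epsilon},\LL\Phi_{\epsilon}(X)\big)\le\epsilon\|y-z\|_{L_{m}^{2}}+o(\epsilon).
\]
The same bound holds for $\|\Phi_{\epsilon}(X)-X-\epsilon y(X)\|$. Since $z$ is arbitrary, $W_{2}(\mu_{\epsilon},m^{\epsilon})=o(\epsilon)$, with $m^{\epsilon}$ as in \eqref{eq:K}.

The proof of \eqref{eq:L2} applies to $p$, because $p(m^{\epsilon},\cdot)$ is Lipschitz on all of $\R^{n}$. So $p(\mu_{\epsilon},\cdot)-p(m^{\epsilon},\cdot)$ is $o(\epsilon)$ in $L_{\mu_{\epsilon}}^{2}$, hence in $L_{m}^{2}$. The first claim now follows from \eqref{eq:K}. The second follows from \eqref{eq:FTC}, since
\[
\int\big(U(\mu_{r},\cdot)-U(m,\cdot)\big)d\eta=\int\big(p(\mu_{r},\cdot)-p(m,\cdot)\big)\cdot y\,dm=r\langle Ky,y\rangle+o(r).\qquad\qed
\]

\subsection{PROOF OF THEOREM \ref{thm:second}}

In this proof $C_{R}$ may depend on $R$, $m$ and the data. For a finite signed measure $\eta$ of total mass zero on $B_{R}$, let
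\[
\|\eta\|_{R}=\inf\Big\{\int|z-\bar z|^{1/2}d|\gamma|:\ \eta=\int(\delta_{z}-\delta_{\bar z})\,d\gamma(z,\bar z)\Big\},
\]
where $\gamma$ ranges over finite signed measures on $B_{R}\times B_{R}$.

\emph{Step 1: the energy of a dipole.} Let $x,\bar x\in B_{R}$ and $r=|x-\bar x|$. Apply the potential estimate \cite[Lemma 7.16]{GT} in the ball with diameter $[x,\bar x]$. It gives $|\phi(x)-\phi(\bar x)|\le\int|D\phi|\,d\mu_{x,\bar x}$ for $\phi\in C^{1}$, where
\[
d\mu_{x,\bar x}=C_{n}\big(|z-x|^{1-n}\mathbf{1}_{|z-x|\le r}+|z-\bar x|^{1-n}\mathbf{1}_{|z-\bar x|\le r}\big)dz.
\]
We claim that every $m^{1}\in\PP$ with $m^{1}\ge m/2$ satisfies
\begin{equation}
[\mu_{x,\bar x}]_{m^{1}}\le C_{R}\,r^{1/2}.\label{eq:dipole}
\end{equation}
On $B_{3R}$, the measure $m^{1}$ dominates a fixed multiple of Lebesgue measure, and $\theta_{s}(m^{1},\cdot)\ge s^{n/2}/C_{R}$. The mass of $\mu_{x,\bar x}$ is a constant times $r$. So \eqref{eq:N} gives
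\[
N_{s}(\mu_{x,\bar x})\le C_{R}\,r\,s^{-n/4}.
\]
This bounds the contribution of $s=T$, and proves \eqref{eq:dipole} when $F=0$.

Now let $n\le3$ and $s<r^{2}$. Split each of the two terms of $\mu_{x,\bar x}$ at distance $\sqrt{s}$ from its pole. Use the first bound in \eqref{eq:N} for the inner part and the second for the outer part:
\[
N_{s}(\mu_{x,\bar x})\le C_{R}\,s^{1/2-n/4}+C_{R}\Big(\int_{\sqrt{s}}^{r}t^{1-n}dt\Big)^{1/2}\le C_{R}\,s^{-1/4}.
\]
Therefore
\[
\int_{0}^{T}N_{s}(\mu_{x,\bar x})^{2}ds\le C_{R}\int_{0}^{r^{2}}s^{-1/2}ds+C_{R}\,r^{2}\int_{r^{2}}^{\infty}s^{-3/2}ds\le C_{R}\,r,
\]
which proves \eqref{eq:dipole}.

\emph{Step 2: a mixed H\"older estimate.} Let $m^{1},m^{2}\in\PP$, with $m^{1}\ge m/2$ and $m^{2}-m^{1}=\int(\delta_{z}-\delta_{\bar z})\,d\gamma$ supported in $B_{R}$. This difference is carried by $\int\mu_{z,\bar z}\,d|\gamma|$. Put $\delta U=U(m^{2},\cdot)-U(m^{1},\cdot)$. Then \eqref{eq:bilinear} with $\mu'=\mu_{x,\bar x}$, together with \eqref{eq:dipole}, gives
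\begin{equation}
|\delta U(x)-\delta U(\bar x)|\le C_{R}\,|x-\bar x|^{1/2}\,\|m^{2}-m^{1}\|_{R},\qquad x,\bar x\in B_{R}.\label{eq:mixed}
\end{equation}
Note that $\delta U(0)=0$.

\emph{Step 3: construction of the derivative.} Set $Q_{\epsilon}\eta=\epsilon^{-1}(U(m+\epsilon\eta,\cdot)-U(m,\cdot))$. Let $\eta=-\dv j$ be as in Lemma \ref{lem:smooth}. By \eqref{eq:mixed}, the functions $Q_{\epsilon}\eta$ are locally equicontinuous. They vanish at $0$, and their gradients converge to $Ky$ in $L_{\mathrm{loc}}^{2}(dx)$. So they converge locally uniformly to a function $Q\eta$ with $Q\eta(0)=0$ and $DQ\eta=Ky$. The map $Q$ is linear, and
\begin{equation}
|Q\eta(x)-Q\eta(\bar x)|\le C_{R}|x-\bar x|^{1/2}\|\eta\|_{R}.\label{eq:Q}
\end{equation}
For a second smooth perturbation $\eta'=-\dv j'$, with $y'=j'/\rho$,
\begin{equation}
\int Q\eta\,d\eta'=\langle Ky,y'\rangle=\iint k(x,x')j(x')\cdot j'(x)\,dx\,dx'.\label{eq:sym}
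\end{equation}
This is symmetric in $\eta$ and $\eta'$.

Let $\chi_{\delta}$ be a standard mollifier supported in $B_{\delta}$. Let $\eta$ be any measure of mass zero supported in $B_{R-1}$, and $\eta_{\delta}=\eta*\chi_{\delta}$ with $\delta<1$. Then $\|\eta-\eta_{\delta}\|_{R}\le\delta^{1/2}|\eta|(\R^{n})$. So $Q\eta:=\lim_{\delta\to0}Q\eta_{\delta}$ extends $Q$ linearly, and \eqref{eq:Q} still holds. Define
\[
\Psi(x,x')=Q(\delta_{x'}-\delta_{0})(x).
\]
By \eqref{eq:Q}, $\Psi$ is locally H\"older of exponent $1/2$. Finitely supported measures are dense for $\|\cdot\|_{R}$, so $Q\eta=\int\Psi(\cdot,x')\,d\eta(x')$. By \eqref{eq:sym} and approximation, $\Psi$ is symmetric, and its mixed gradient is $k$.

\emph{Step 4: the expansion.} Let $\eta=m'-m$ be supported in $B_{R-1}$. For fixed $\delta$ and small $\epsilon$, both $m+\epsilon\eta$ and $m+\epsilon\eta_{\delta}$ are probability measures which dominate $m/2$. By \eqref{eq:mixed},
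\[
\sup_{B_{R}}|Q_{\epsilon}\eta-Q_{\epsilon}\eta_{\delta}|\le C_{R}\,\delta^{1/2}.
\]
Let $\epsilon\to0$ and then $\delta\to0$. We obtain $Q_{\epsilon}\eta\to Q\eta$ uniformly on $B_{R}$. Inserting this in \eqref{eq:FTC} gives \eqref{eq:taylor} with $\frac{d^{2}V}{d\nu^{2}}(m)=\Psi$. \qed

\section{PROOFS FROM SECTION \ref{sec:sharp}}\label{app:sharp}

\subsection{PROOF OF THEOREM \ref{thm:counter}}

Let $\mathcal{Z}\subset\mathbb{Z}^{n}\setminus\{0\}$ contain exactly one element of each pair $\pm q$, and let $\hat q=q/|q|$. For $q\in\mathcal{Z}$ set
\[
\zeta_{q}(m)=\frac{\sqrt{2}}{|q|}\int e^{iq\cdot x}dm(x),\qquad e_{q,1}(x)=-\sqrt{2}\,\hat q\sin(q\cdot x),\quad e_{q,2}(x)=\sqrt{2}\,\hat q\cos(q\cdot x).
\]
The real and imaginary parts of $\wt\zeta_{q}$ have gradients $e_{q,1}(X)$ and $e_{q,2}(X)$. Call $m$ \emph{equidistributed} if its image in the torus $\R^{n}/2\pi\mathbb{Z}^{n}$ is uniform. Then every $\zeta_{q}(m)$ vanishes, and the fields $e_{q,i}$ are orthonormal in $L_{m}^{2}$. The measure $m^{*}$ is equidistributed.

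\emph{Step 1: building blocks.} We claim that there is an absolute constant $C_{1}\ge1$ with the following property. For each finite $S\subset\mathcal{Z}$ there is a functional $G_{S}$ with a strongly continuous Hessian such that
\[
0\le G_{S}\le1,\qquad\|D_{X}\wt G_{S}\|\le1,\qquad\|D_{X}^{2}\wt G_{S}\|\le C_{1},
\]
and $G_{S}=\frac{1}{2}\sum_{q\in S}|\zeta_{q}|^{2}$ near every equidistributed measure.

Fix a smooth compactly supported $h\ge0$ on $[0,\infty)$ with $h(t)=t/2$ near $0$. Put $h_{\epsilon}(\zeta)=\epsilon^{2}h(|\zeta|^{2}/\epsilon^{2})$ for $\zeta\in\mathbb{C}^{S}$. Then $h_{\epsilon}=O(\epsilon^{2})$, $Dh_{\epsilon}=O(\epsilon)$, and
\[
|D^{2}h_{\epsilon}|\le C_{h}:=\sup_{t}\big(2|h'(t)|+4t|h''(t)|\big).
\]
Let $\Sigma(m)$ be the Gram matrix in $L_{m}^{2}$ of the fields $e_{q,i}$, $q\in S$. Let $\varphi$ be a smooth function on matrices, with values in $[0,1]$, equal to $1$ near the identity and supported in $\{|\Sigma|\le2\}$. With $\zeta=(\zeta_{q})_{q\in S}$, define
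\[
G_{S}(m)=h_{\epsilon}(\zeta(m))\,\varphi(\Sigma(m)).
\]
The entries of $\zeta$ and $\Sigma$ are integrals of trigonometric polynomials. Their lifts have bounded gradients and bounded, strongly continuous Hessians. Therefore, uniformly in $X$,
\[
\langle D_{X}^{2}\wt G_{S}\,Y,Y\rangle=\varphi(\Sigma)\,D^{2}h_{\epsilon}(\dot\zeta,\dot\zeta)+O_{S}(\epsilon)\|Y\|^{2},\qquad\dot\zeta=\big(\langle e_{q,i}(X),Y\rangle\big)_{q,i}.
\]
We have $|\dot\zeta|^{2}\le|\Sigma|\,\|Y\|^{2}$, so the first term is at most $2C_{h}\|Y\|^{2}$ in absolute value. The claim follows with $C_{1}=2C_{h}+1$, on taking $\epsilon$ small in terms of $S$.

\emph{Step 2: the cost.} Let $S_{1},S_{2},\dots$ be disjoint finite subsets of $\mathcal{Z}$, to be chosen, and let $S$ now denote their union. Put
\[
F=\sum_{j\ge1}a_{j}G_{S_{j}},\qquad a_{j}=2^{-j}/C_{1}.
\]
The series of the lifts, of their gradients and of their Hessians converge uniformly. So $F$ has a strongly continuous Hessian of norm at most $1$. Assumptions (A1)--(A5) hold with $c=c'=1$ and $\lambda_{0}=1/2$. Write $\alpha_{q}=a_{j}$ for $q\in S_{j}$, and $\alpha_{q}=0$ for $q\notin S$.

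\emph{Step 3: the Hessian of $V$.} Let $\LL X=m^{*}$. Under the zero control every $m_{s}$ is equidistributed, so the cost is zero. Since $J\ge0$, this control is optimal and $X$ minimizes $\wt V$. Thus $p(m^{*},\cdot)=0$ and $D^{2}U(m^{*},\cdot)=0$. By \eqref{eq:LQ} and \eqref{eq:split},
\begin{gather*}
\langle Ky,y\rangle=\min_{v}\E\int_{0}^{1}\Big(|v_{s}|^{2}+\sum_{q}\alpha_{q}|\xi_{q}(s)|^{2}\Big)ds,\\
\xi_{q}(s)=\sqrt{2}\,\EB\Big[e^{iq\cdot(X+w_{s})}\,\hat q\cdot\Big(y(X)+\int_{0}^{s}v_{t}\,dt\Big)\Big].
\end{gather*}
The common noise contributes only the factor $e^{i\beta q\cdot b_{s}}$, of modulus one, which we have dropped. It\^o's formula gives
\[
\xi_{q}'=-\tfrac{1}{2}|q|^{2}\xi_{q}+\omega_{q},\qquad\omega_{q}(s)=\sqrt{2}\,\EB\big[e^{iq\cdot(X+w_{s})}\,\hat q\cdot v_{s}\big].
\]
By Bessel's inequality, $\sum_{q}|\omega_{q}(s)|^{2}\le\EB|v_{s}|^{2}$. Any deterministic $(\omega_{q})\in L^{2}(0,1;\ell^{2})$ is attained, with equality, by
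\[
v_{s}=\sqrt{2}\,\mathrm{Re}\sum_{q}\omega_{q}(s)\,e^{-iq\cdot(X+w_{s})}\,\hat q.
\]
The minimization therefore splits into scalar linear quadratic problems, and
\begin{equation}
K=\sum_{q\in S}r_{q}\,(e_{q,1}\otimes e_{q,1}+e_{q,2}\otimes e_{q,2}).\label{eq:diag}
\end{equation}
Here $r_{q}=r(1)$, where $r'=\alpha_{q}-|q|^{2}r-r^{2}$ and $r(0)=0$. We have $0\le r\le\alpha_{q}/|q|^{2}\le1$, hence $r'\ge\alpha_{q}-2|q|^{2}r$. It follows that
\begin{equation}
\frac{\alpha_{q}}{3|q|^{2}}\le r_{q}\le\frac{\alpha_{q}}{|q|^{2}}.\label{eq:rq}
\end{equation}
Consider the distribution $\mathcal{T}_{S}(z)=\sum_{q\in S}2r_{q}\cos(q\cdot z)$ on the torus. Let $\Phi_{N}$ be the product Fej\'er kernel.

\emph{Step 4: proof of (ii).} For $n\ge2$ we can choose the sets $S_{j}$ so that $\sum_{q\in S_{j}}a_{j}|q|^{-2}\ge1$. Then $\sum r_{q}=\infty$, so $\Phi_{N}*\mathcal{T}_{S}(0)\to\infty$ and $\mathcal{T}_{S}\notin L^{\infty}$. For $n\le3$ we also have $\sum r_{q}^{2}<\infty$, and \eqref{eq:diag} gives $\tr k(x,x')=\mathcal{T}_{S}(x-x')$. This proves (ii).

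\emph{Step 5: there is no kernel for $n\ge4$.} Now $\sum_{q}|q|^{-4}=\infty$. Choose disjoint finite sets $E_{j}\subset\mathcal{Z}$ with $\sum_{q\in E_{j}}a_{j}^{2}|q|^{-4}\ge1$, and let $E$ be their union. For any $S\subset E$ we take $S_{j}=S\cap E_{j}$. For $q\in S$, the number $r_{q}$ does not depend on the choice of $S$. By \eqref{eq:rq}, these numbers satisfy $\sum_{q\in E}r_{q}^{2}=\infty$.

There is an $S\subset E$ for which $\mathcal{T}_{S}$ is not a finite measure. This is Littlewood's theorem, and we include the argument. Suppose the contrary. Then the closed sets $\{S:\sup_{N}\|\Phi_{N}*\mathcal{T}_{S}\|_{L^{1}}\le i\}$, $i\in\mathbb{N}$, cover $\{0,1\}^{E}$. By Baire's theorem one of them contains a cylinder. Changing $S$ on a fixed finite set changes these norms by a bounded amount, so they are bounded uniformly in $S$ and $N$. The same is then true for $\mathcal{T}_{S}-\mathcal{T}_{E\setminus S}=\sum_{q\in E}\pm2r_{q}\cos(q\cdot z)$. Averaging over the signs, the inequalities of Khintchine and Minkowski give
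\[
\sup_{N}\sum_{q\in E}\widehat{\Phi}_{N}(q)^{2}\,r_{q}^{2}<\infty.
\]
This is a contradiction. We fix such an $S$.

Set $t_{q}=t_{-q}=r_{q}$ for $q\in S$, and $t_{q}=0$ for all other $q\in\mathbb{Z}^{n}$. These are the Fourier coefficients of $\mathcal{T}_{S}$. Extend $K$ to complex fields. By \eqref{eq:diag}, for $\xi\in\R^{n}$ it maps $\xi e^{iq\cdot x}$ to $t_{q}(\hat q\cdot\xi)\hat q\,e^{iq\cdot x}$, and it maps constants to $0$. If $K$ had a kernel, then for a.e.\ $x$ we would have
\[
\int\tr k(x,x')\,e^{iq\cdot(x'-x)}\,dm^{*}(x')=t_{q}\qquad\text{for all }q\in\mathbb{Z}^{n}.
\]
Since $k(x,\cdot)$ is integrable, $\mathcal{T}_{S}$ would be a finite measure. So $K$ has no kernel.

\emph{Step 6: there is no second-order functional derivative.} Since $\mathcal{T}_{S}\notin L^{2}$, we have $\sum_{q\in S}r_{q}^{2}=\infty$. By \eqref{eq:rq}, $\sum_{q\in S}r_{q}|q|^{-2}=\infty$. Choose $a>0$ with $a\chi_{1}\le m^{*}$, and let $\eta^{\delta}=a(\chi_{\delta}-\chi_{1})$ for $\delta<1$. Then $m^{*}+\eta^{\delta}\in\PP$. By \eqref{eq:smooth} and \eqref{eq:diag}, the coefficient of $\epsilon^{2}/2$ in $V(m^{*}+\epsilon\eta^{\delta})$ is
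\[
\sum_{q\in S}\frac{2r_{q}}{|q|^{2}}\Big|\int e^{iq\cdot x}\,d\eta^{\delta}(x)\Big|^{2}.
\]
As $\delta\to0$ the integral tends to $a(1-\widehat{\chi}_{1}(q))$, and $\widehat{\chi}_{1}(q)\to0$ as $|q|\to\infty$. By Fatou's lemma the coefficient tends to infinity. But if \eqref{eq:taylor} held, it would be at most $4a^{2}\sup_{B_{1}\times B_{1}}|\frac{d^{2}V}{d\nu^{2}}(m^{*})|$. This completes the proof of (i). \qed

\subsection{PROOF OF PROPOSITION \ref{prop:example}}

\emph{Regularity of $F_{T}$.} The lift is a partial minimum of a jointly convex function, so it is convex. It is an infimum of functions which are semiconcave with constant $c_{T}=\sup\psi''$, so it is semiconcave with that constant. Hence $F_{T}$ is $\mathcal{C}^{1,1}$, with gradient $\psi'(X-a)$ for any minimizer $a$.

If $\E\psi''(X-a)>0$, apply the implicit function theorem to $\E\psi'(X+\epsilon Y-a)=0$. It gives the Hessian
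\begin{equation}
Y\mapsto\psi''(X-a)\Big(Y-\frac{\E[\psi''(X-a)Y]}{\E\psi''(X-a)}\Big).\label{eq:hess}
\end{equation}
If $\E\psi''(X-a)=0$, keeping $a$ fixed shows that
\[
\wt F_{T}(X+\epsilon Y)-\wt F_{T}(X)-\epsilon\langle D_{X}\wt F_{T}(X),Y\rangle\le o(\epsilon^{2}).
\]
For a convex function with $c_{T}$-Lipschitz gradient, the left-hand side is at least $\|D_{X}\wt F_{T}(X+\epsilon Y)-D_{X}\wt F_{T}(X)\|^{2}/(2c_{T})$. So the Hessian exists and is zero. This proves (A5).

\emph{The value function.} Let $\bar\psi(x)$ be the value of the ordinary control problem with terminal cost $\psi$ and $\beta=0$. It is even and convex. We claim that
\begin{equation}
V(m)=\min_{a}\int\bar\psi(x-a)\,dm(x).\label{eq:value}
\end{equation}
Since $F_{T}$ is invariant under translations, the term $\beta b_{1}$ can be removed from the final state. For the lower bound, freeze the path of $b$. The minimizing $a$ is then deterministic, and the control is admissible for the ordinary problem. For the upper bound, use the optimal control of the ordinary problem for the best $a$ in \eqref{eq:value}.

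(i) If $\sigma=0$, then $\bar\psi(x)=\min_{z}(\psi(z)+\frac{1}{2}|x-z|^{2})$. Both $\phi=\psi$ and $\phi=\bar\psi+\frac{1}{2}$ satisfy $\phi(x)\ge|x|$, with equality for $|x|\ge2$. Let $m^{r}=r\delta_{-3}+(1-r)\delta_{3}$. Testing with $a=\pm1$ gives
\[
\min_{a}\int\phi(x-a)\,dm^{r}(x)\le3-2\big|r-\tfrac{1}{2}\big|,
\]
with equality at $r=\frac{1}{2}$. So the left-hand side is not differentiable there, which excludes a functional derivative.

(ii) If $\sigma=1$, the Cole--Hopf formula gives $e^{-\bar\psi}=\gamma*e^{-\psi}$, where $\gamma$ is the standard Gaussian density. Hence
\[
\bar\psi''(0)=e^{\bar\psi(0)}\int z\,\psi'(z)\,e^{-\psi(z)}\gamma(z)\,dz>0.
\]
Write $e^{-\psi(z)}=e^{-z}(1-h(z))$, where $0\le h\le1$ and $h=0$ on $[1,\infty)$. Completing the square,
\[
\bar\psi(x)=x-\tfrac{1}{2}-\log\big(1-(\gamma*h)(x-1)\big).
\]
As $x\to+\infty$, the function $(\gamma*h)(x-1)$ and its first two derivatives are $O(e^{-x^{2}/3})$. Since $\bar\psi$ is even, $0\le\bar\psi''(x)\le C'e^{-x^{2}/3}$ on $\R$.

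Let $m$ be symmetric with an atom at $0$. Then $a=0$ is the unique minimizer in \eqref{eq:value}, so $U(m,\cdot)=\bar\psi-\bar\psi(0)$. Formula \eqref{eq:hess}, with $\bar\psi$ in place of $\psi$, gives
\[
k(x,x')=-\frac{\bar\psi''(x)\,\bar\psi''(x')}{\int\bar\psi''\,dm}.
\]
The claim follows with $c_{0}=\bar\psi''(0)^{2}/C'$. \qed

\end{document}
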